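\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ldim}{Ldim}

\title{\textbf{Online Agnostic Boosting in Hindsight}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic weak online learner, as defined by Brukhim, Chen, Hazan and Moran, competes in expectation with each fixed expert. A strong learner should compete with the expert that turns out to be best. Against an adaptive adversary these are different benchmarks, and we ask what it costs to pass from one to the other.

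The cost is a factor of the Littlestone dimension $d$, both in the number of weak learners and in their regret. With $N$ copies of a weak learner of advantage $\gamma$ and additive regret $R$, the optimal regret over a long horizon $T$ is $dR/\gamma+(T/\gamma)\sqrt{d/N}$, capped at $T$, up to factors logarithmic in $N/d$. Our algorithm replaces its weak learners at a steady rate. In contrast, the randomized majority vote of a fixed ensemble can have linear regret already for $d=1$.
\end{abstract}

\section{Introduction}

An online booster runs several copies of a weak learner and combines their predictions. The first guarantees of this kind concerned the realizable case \cite{CLL,BKL}. Brukhim, Chen, Hazan and Moran \cite{BCHM} removed the realizability assumption. From $N$ copies of a learner with advantage $\gamma$ and additive regret $R$, they obtain regret
\begin{equation}\label{eq:bchm}
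\frac R\gamma+O\Bigl(\frac{T}{\gamma\sqrt N}\Bigr),
\end{equation}
whatever the class of experts.

This work starts from a difference between their assumption and their conclusion. The weak learner is compared with $\max_h\E[\,\cdot\,]$, and the booster with $\E[\max_h\,\cdot\,]$. Their proof treats oblivious adversaries, for which the two coincide, and refers the adaptive case to a standard reduction \cite[Lemma 4.1]{CBL}. The black-box form of that reduction uses an independent ensemble for every round \cite{GHM}, so it multiplies the number of copies by $T$. We ask: \emph{how many weak learners does it take to exchange the maximum and the expectation?}

\paragraph{Why Hindsight?}
When predictions affect later examples, the best expert depends on the learner's own coins. A learner may then give up on a small random set of experts at almost no cost against any fixed one, and the adversary may steer the sequence towards exactly those experts. Guarantees against a fixed expert, often called pseudo-regret bounds, are what an analysis through unbiased estimates directly provides. It is therefore useful to know whether they can be upgraded without opening up the learner.

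\subsection{Main Results}

\paragraph{The Weak Learning Assumption.}
Let $\cH\subseteq\{\pm1\}^{\X}$. We take $\X$ finite to avoid questions of measurability; no bound depends on its size. In round $t\le T$, an \emph{adaptive adversary} chooses $(x_t,y_t)\in\X\times\{\pm1\}$ after seeing the earlier predictions. The learner sees $x_t$, predicts a sign $\hat y_t$, and then sees $y_t$. We use the assumption of \cite{BCHM} unchanged.

\begin{definition}[Agnostic Weak Online Learner \cite{BCHM}]\label{def:awol}
Let $\gamma\in(0,1]$ and $R\ge0$. A randomized learner $\W$ is a $(\gamma,T)$-\textbf{AWOL} for $\cH$ with additive regret $R$ if, against every adaptive adversary,
\[
\E\Bigl[\sum_{t=1}^T\W(x_t)y_t\Bigr]\ \ge\ \gamma\max_{h\in\cH}\E\Bigl[\sum_{t=1}^Th(x_t)y_t\Bigr]-R .
\]
\end{definition}

A booster has access to independent copies of $\W$. Its \emph{regret} is always measured in hindsight:
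\[
\E\Bigl[\max_{h\in\cH}\sum_{t=1}^T\bigl(h(x_t)-\hat y_t\bigr)y_t\Bigr].
\]
We write $\Ldim(\cH)$ for the Littlestone dimension, which equals the optimal deterministic mistake bound of $\cH$ on realizable sequences \cite{Lit}.

\begin{theorem}[Boosting in Hindsight]\label{thm:upper}
Let $d\ge1$ and $n\ge2$ be integers with $\Ldim(\cH)\le d$ and $dn\le T$. Let $\W$ be a $(\gamma,T)$-AWOL for $\cH$ with additive regret $R$. There is a booster that runs at most $n$ copies of $\W$ at a time, starts $N=dn$ copies in total, and has regret
\[
O\Bigl(\frac{dR\ln n}{\gamma}+\frac T\gamma\sqrt{\frac{\ln n}{n}}\Bigr)
\]
against every adaptive adversary.
\end{theorem}

Up to logarithms, this is \eqref{eq:bchm} with $R$ replaced by $dR$ and $N$ by $N/d$. Both changes are necessary for black-box boosters, which are defined in Section~\ref{sec:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $C,c>0$ such that the following holds. Let $\gamma\le1/2$, $d\ge1$, $n\ge2$ and $N=dn$. Let $T\ge2$ satisfy $T\ge CN^3\ln T$, and let $R\ge C\sqrt{dT\ln T}$. For each black-box booster described below there are a class with $\Ldim(\cH)\le d$, a $(\gamma,T)$-AWOL for it with additive regret $R$, and an adaptive adversary, for which the stated bound holds.
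\begin{enumerate}
\item[(a)] If the booster starts at most $N$ copies, its regret is at least
\[
c\min\Bigl\{T,\ \frac{dR}\gamma+\frac{T}{\gamma\sqrt{n\ln n}}\Bigr\}.
\]
\item[(b)] If it starts any number of copies but makes at most $n$ updates per round, and $dR/\gamma\ge CN^2\ln T$, its regret is at least $c\min\{T,dR/\gamma\}$.
\end{enumerate}
\end{theorem}

For example, fix a small $\eps$ and let $T\to\infty$ with $R=T^{2/3}$. The number of copies needed for regret $\eps T$ is then $d/(\gamma^2\eps^2)$, up to a factor $O(\log\frac1{\gamma\eps})$ in either direction. It is linear in $d$ and independent of $T$, whereas the standard reduction uses order $T/(\gamma^2\eps^2)$ copies. The cost per round of our booster is within a logarithmic factor of that of \cite{BCHM}.

\paragraph{A Rolling Ensemble.}
A fresh copy of $\W$ competes with any expert that is chosen before the copy starts. We show that the best expert in hindsight is approximated by a sequence of mixtures of experts that changes at most $d$ times. Once the times of change are specified, each mixture is determined by the past. The booster therefore keeps starting new copies, and learns to listen to those started since the last change. The times of change themselves depend on the future. We pay for them with a union bound, after showing that Definition~\ref{def:awol} implies concentration across copies even when the copies influence each other's training data.

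Some change to the algorithm of \cite{BCHM} is needed. As written, it can have regret $T/4$ for a class of dimension one, unless it uses $\Omega(\sqrt{T/\ln T})$ copies (Theorem~\ref{thm:fixed}). This does not affect its guarantee against oblivious adversaries.

\subsection{Related Work}

The closest work is \cite{BCHM}, whose relabeling scheme we use. That paper asks for lower bounds, and Theorem~\ref{thm:lower} provides them for adaptive adversaries. Its reduction was extended to convex losses \cite{HS} and to multiclass prediction \cite{RT}. Lower bounds for realizable online boosting appear in \cite{BKL}. The recent booster of Noarov and Roth \cite{NR} handles adaptive adversaries with a single learner. That learner is real-valued and has a guarantee on every realized sequence, so our question does not arise there.

The reduction with $T$ copies is due to Gonen, Hazan and Moran \cite{GHM}. For streaming problems, differential privacy can protect about $\sqrt T$ copies from an adaptive adversary \cite{HKMMS}, and this has been applied to prediction with experts \cite{WZZ}. These methods need only an oblivious guarantee, but their number of copies grows with $T$. The gap between pseudo-regret and regret is familiar from bandit problems; see, e.g., \cite{AC}.

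Our approximation of the best expert builds on the experts of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}, which guess when Littlestone's algorithm errs. Randomized versions appear in \cite{ABDMNY}. The use of duality to replace Littlestone's predictor by a mixture of experts comes from \cite{HLM,GGKM}; see \cite{CM} for optimal mistake bounds with such mixtures. Staggered copies are used for changing environments in \cite{SK,HSe}, and we combine votes by a form of Fixed Share \cite{HW}. The lower bounds adapt the correlation argument of fingerprinting codes \cite{Tar}, as used in adaptive data analysis \cite{HU,SU}. The additional difficulty here is that our weak learner must itself satisfy Definition~\ref{def:awol} against the attack.

\subsection{Organization}
Section~\ref{sec:upper} presents the booster and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} builds a family of hard weak learners and derives Theorem~\ref{thm:lower} from it. Section~\ref{sec:fixed} treats fixed ensembles, with the proof in the Appendix.

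\section{Agnostic Boosting in Hindsight}\label{sec:upper}

We describe the algorithm and prove an explicit regret bound in Subsection~\ref{sec:rolling}. Theorem~\ref{thm:upper} is deduced in Subsection~\ref{sec:proofupper}.

\subsection{Boosting with a Rolling Ensemble}\label{sec:rolling}

Set
\[
N=dn,\qquad L=2+\ln n,\qquad \beta=2T/N,\qquad \lambda=\sqrt{2dL/T}.
\]
Split the rounds into consecutive nonempty blocks $B_1,\dots,B_N$, each of length at most $\beta$. One copy is started in each block and lives for $n$ blocks. The live copies are trained in a cascade from youngest to oldest, so that for every $k$ the youngest $k$ of them form a booster of their own. Below, $\clip$ is the projection onto $[-1,1]$.

\begin{algorithm}[ht]
\caption{Online Boosting with a Rolling Ensemble}\label{alg}
\begin{algorithmic}[1]
\FOR{$b=1,\dots,N$}
\STATE Start a fresh copy $\W_b$. If $b>n$, discard $\W_{b-n}$.
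\STATE If $b=1$, set $\omega_1=1$. Else, multiply $\omega_1,\dots,\omega_{b-1}$ by $1-\frac1n$ and set $\omega_b=\frac1n$.
\FOR{$t\in B_b$}
\STATE Receive $x_t$. For $k\le\min(n,b)$, let $z_t^k=\clip\bigl(\frac1{\gamma k}\sum_{i=b-k+1}^b\W_i(x_t)\bigr)$.
\STATE Predict a random sign $\hat y_t$ with mean $\bar z_t=\sum_{a\le b}\omega_a z_t^{\min(n,b-a+1)}$.
\STATE Receive $y_t$. Multiply each $\omega_a$ by $\exp\bigl(\lambda y_tz_t^{\min(n,b-a+1)}\bigr)$ and normalize.
\STATE Start a new run of Online Gradient Descent (OGD) on $[0,1]$.
\FOR{$i=b,b-1,\dots,\max(1,b-n+1)$}
\STATE Let $p_t^i$ be the current point of OGD. Give OGD the loss $p\mapsto p\bigl(\frac1\gamma\W_i(x_t)y_t-1\bigr)$.
\STATE Update $\W_i$ with $x_t$ and a random label of mean $p_t^iy_t$.
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Two Standard Regret Bounds.}
The losses in line 10 have slope at most $2/\gamma$ in absolute value. With step size $\gamma/(2\sqrt j)$ in step $j$, OGD has regret at most $3\sqrt k/\gamma$ after $k$ steps, for every $k$ \cite[Theorem 3.1]{Haz}. Exponential weights with prior $\pi$, rate $\lambda$ and gains in $[-1,1]$ has regret at most $\ln(1/\pi(e))/\lambda+\lambda T/2$ to each expert $e$, on every sequence of length at most $T$ \cite[Chapter 2]{CBL}.

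\paragraph{Schedules.}
For $J\subseteq\{2,\dots,N\}$ and a block $b$, define
\[
a_J(b)=\max\{a\in J\cup\{1\}:a\le b\},\qquad k_J(b)=\min\{n,\ b-a_J(b)+1\}.
\]
For $t\in B_b$, write $z_t^J=z_t^{k_J(b)}$. This is the vote of the live copies started in block $a_J(b)$ or later. Let $\cJ$ be the family of sets $J$ with $|J|\le d$, which we call \emph{schedules}. For a schedule, $k_J$ takes each value below $n$ at most $d+1\le2d$ times.

\begin{proposition}[Regret Bound]\label{prop:upper}
Against every adaptive adversary, the regret of Algorithm~\ref{alg} is at most
\[
\frac{2dLR}{\gamma}+\frac{80\,T}{\gamma}\sqrt{\frac Ln}.
\]
\end{proposition}

\begin{proof}
We compare the best expert with a sequence of mixtures, the mixtures with the votes of a schedule, and those votes with the booster. The proof uses three lemmas, which are stated and proved afterwards.

\emph{From the best expert to mixtures.}
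Let $h^*$ be a best expert in hindsight. Lemma~\ref{lem:track} gives functions $f_b^J\in\conv(\cH)$, for $J\in\cJ$ and $b\le N$. They use auxiliary randomness $U$ that is independent of the interaction. Given $J$ and $U$, the function $f_b^J$ is determined before block $b$, and it changes only when $b\in J$. Applying the lemma conditionally on the interaction gives a random schedule $J^*$ with
\begin{equation}\label{eq:track}
\E\sum_b\sum_{t\in B_b}\bigl|h^*(x_t)-f_b^{J^*}(x_t)\bigr|\le4d\beta=8T/n .
\end{equation}

\emph{From mixtures to votes.}
Fix $J\in\cJ$. Copy $i$ takes part in the vote of $J$ in block $b$ when $b-k_J(b)<i\le b$. These blocks form an interval $P_i$ that starts at $i$ and has length at most $n$. For $b\in P_i$ we have $a_J(b)=a_J(i)$, and hence
\[
f_b^J=f_i^J,\qquad k_J(b)=\min\{n,\ k_J(i)+b-i\}.
\]
Define
\[
X_i^J=\sum_{b\in P_i}\frac1{k_J(b)}\sum_{t\in B_b}p_t^iy_t\bigl(\gamma f_i^J(x_t)-\W_i(x_t)\bigr).
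\]
Sum Lemma~\ref{lem:cascade} over all rounds. Since $\sum_bk_J(b)^{-1/2}\le2d\cdot2\sqrt n+N/\sqrt n=5d\sqrt n$, we get, for all $J\in\cJ$ simultaneously,
\begin{equation}\label{eq:votes}
\sum_b\sum_{t\in B_b}y_t\bigl(f_b^J(x_t)-z_t^J\bigr)\le\frac1\gamma\sum_iX_i^J+\frac{30\,T}{\gamma\sqrt n}.
\end{equation}

\emph{From votes to the booster.}
Consider exponential weights over all $J\subseteq\{2,\dots,N\}$, where expert $J$ gains $y_tz_t^J$ and the prior includes each element independently with probability $1/n$. Gains before block $b$ do not depend on whether $b\in J$. It follows by induction that, in block $b$, the number $\omega_a$ is the total weight of the sets with $a_J(b)=a$. Thus $\bar z_t$ is the prediction of this algorithm. Each schedule has prior at least $n^{-d}(1-1/n)^N\ge e^{-dL}$. Therefore $|\cJ|\le e^{dL}$, and for every $J\in\cJ$,
\begin{equation}\label{eq:hedge}
\sum_ty_t(z_t^J-\bar z_t)\le\sqrt{2dLT}\le T\sqrt{2L/n}.
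\end{equation}

\emph{A union bound over schedules.}
Fix $J$ and condition on $U$. The adversary chooses $y_t$ at the start of the round, and $p_t^i$ depends only on $y_t$ and the predictions of younger copies. We may therefore generate a round by letting the copies act one at a time, from youngest to oldest, and drawing $\hat y_t$ last. This is the setting of Lemma~\ref{lem:conc}, with $q=p_t^iy_t$.

The weights of copy $i$ are non-increasing and start at $1/k_J(i)$. The initial weights satisfy
\[
\sum_i\frac1{k_J(i)}\le2d(1+\ln n)+d\le2dL .
\]
Twice the total weight of copy $i$ is
\[
S_i\le2\beta\sum_{b\in P_i}\frac1{k_J(b)}\le2\beta\Bigl(2+\ln\frac n{k_J(i)}\Bigr)\le2\beta L .
\]
Using $\sum_{k\le n}\ln^2(n/k)\le n\int_0^1\ln^2s\,ds=2n$, we obtain
\[
\sum_iS_i^2\le4\beta^2(8N+2\cdot2d\cdot2n)=64\beta^2N .
\]
Take $\eta=\sqrt{L/n}/(16\beta)$. As $L^3\le10n$, we have $\eta S_i\le1/2$. Lemma~\ref{lem:conc} and Jensen's inequality now give
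\begin{equation}\label{eq:union}
\E\max_{J\in\cJ}\sum_iX_i^J\le\frac{\ln|\cJ|}\eta+2dLR+64\eta\beta^2N\le2dLR+40\,T\sqrt{L/n}.
\end{equation}

Add \eqref{eq:votes} and \eqref{eq:hedge} for $J=J^*$, and take expectations using \eqref{eq:track} and \eqref{eq:union}. Since $\E[\hat y_ty_t]=\E[\bar z_ty_t]$ and $8+30+\sqrt2+40<80$, the proposition follows.
\end{proof}

We turn to the three lemmas. The first is the one-round calculation of \cite{BCHM}, applied to an initial part of the cascade.

\begin{lemma}\label{lem:cascade}
For $t\in B_b$, $k\le\min(n,b)$ and any number $f\in[-1,1]$,
\[
y_t(f-z_t^k)\le\frac1{\gamma k}\sum_{i=b-k+1}^bp_t^iy_t\bigl(\gamma f-\W_i(x_t)\bigr)+\frac3{\gamma\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $w=\frac1{\gamma k}\sum_i\W_i(x_t)$, where $i$ ranges as in the statement. Comparing OGD with the points $0$ and $1$ gives
\[
\frac1k\sum_ip_t^i\Bigl(\frac{\W_i(x_t)y_t}\gamma-1\Bigr)-\frac3{\gamma\sqrt k}\le\min\{0,wy_t-1\}\le z_t^ky_t-1 .
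\]
Also $fy_t-1\le\frac1k\sum_ip_t^i(fy_t-1)$, because $fy_t-1\le0$ and $p_t^i\le1$. Add the two inequalities.
\end{proof}

The second lemma is the only place where the Littlestone dimension enters. Its construction is used only in the analysis.

\begin{lemma}[Tracking an Expert]\label{lem:track}
Let $U=(U_1,\dots,U_N)$ be independent uniform variables in $[0,1]$. There are functions $f_b^J\in\conv(\cH)$, for $J\in\cJ$ and $b\le N$, such that:
\begin{enumerate}
\item[(i)] $f_b^J$ is determined by $J$, $U$ and the instances of blocks $1,\dots,b-1$;
\item[(ii)] $f_b^J=f_{b-1}^J$ whenever $b\ge2$ and $b\notin J$;
\item[(iii)] for every $x_1,\dots,x_T$ and $h^*\in\cH$, there is a schedule $J^*$, depending on $U$, with
\[
\E_U\sum_b\sum_{t\in B_b}\bigl|h^*(x_t)-f_b^{J^*}(x_t)\bigr|\le4d\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For nonempty $V\subseteq\cH$, let $s_V:\X\to\{\pm1\}$ be the predictor of Littlestone's Standard Optimal Algorithm \cite{Lit}. For every $x$, the class $V[x]=\{h\in V:h(x)\ne s_V(x)\}$ is empty or has smaller Littlestone dimension than $V$. Apply the minimax theorem to the matrix $\one[h(x)\ne s_V(x)]$. It gives a value $\alpha_V$, a distribution $\nu_V$ on $V$ and a distribution $D_V$ on $\X$ such that, for all $x\in\X$ and $h\in V$,
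\[
\Pr_{h'\sim\nu_V}[h'(x)\ne s_V(x)]\ \le\ \alpha_V\ \le\ \Pr_{x'\sim D_V}[h(x')\ne s_V(x')].
\]
Let $f_V=\E_{h\sim\nu_V}h$. Then $|f_V-s_V|\le2\alpha_V$ everywhere.

Given $J$, start with $V=\cH$. In block $b$, put $f_b^J=f_V$. After the block, use $U_b$ to draw a point $\xi_b$. With probability $1/2$ it is drawn from $D_V$, and otherwise it is $x_t$ for a uniform $t\in B_b$. If $b+1\in J$ and $V[\xi_b]\ne\emptyset$, replace $V$ by $V[\xi_b]$. This gives (i) and (ii).

For (iii), run the same process and build $J^*$ along the way. Call block $b$ a \emph{success} if $h^*(\xi_b)\ne s_V(\xi_b)$. For $b<N$, put $b+1$ in $J^*$ exactly when $b$ is a success. Then $h^*$ stays in $V$. Each success produces a nonempty class of smaller dimension, so there are at most $d$ successes, and $J^*\in\cJ$.

Let $\delta_b$ be the fraction of rounds in $B_b$ on which $h^*$ and the current $s_V$ disagree. Given $U_1,\dots,U_{b-1}$, block $b$ is a success with probability at least $(\alpha_V+\delta_b)/2$. Its contribution to the sum in (iii) is at most $2\beta(\alpha_V+\delta_b)$. The expected sum is therefore at most $4\beta$ times the expected number of successes.
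\end{proof}

For the last lemma, an arbitrary environment interacts with independent copies $\W_1,\dots,\W_N$, one step at a time, and sees their past predictions. Copy $i$ makes at most $T$ steps and has fixed weights $w_{i,1}\ge\dots\ge w_{i,T}\ge0$. Before its first step, the environment chooses $f_i\in\conv(\cH)$. In its $j$-th step, the environment chooses $x\in\X$ and $q\in[-1,1]$. The copy then predicts and receives an independently drawn label of mean $q$. A counter $X_i$, initially zero, increases by $w_{i,j}\,q\,(\gamma f_i(x)-\W_i(x))$.

\begin{lemma}[Concentration Across Copies]\label{lem:conc}
Let $S_i=2\sum_jw_{i,j}$. If $\eta>0$ and $\eta S_i\le1/2$ for all $i$, then the final counters satisfy
\[
\E\exp\Bigl(\eta\sum_iX_i\Bigr)\le\exp\Bigl(\eta R\sum_iw_{i,1}+\eta^2\sum_iS_i^2\Bigr).
\]
\end{lemma}

\begin{proof}
First consider a single copy and a fixed $f\in\conv(\cH)$. For any $j$, the expected sum of $q(\gamma f(x)-\W(x))$ over the first $j$ steps is at most $R$. To see this, continue with $q=0$ until step $T$, note that replacing each $q$ by the drawn label preserves the expectation, and average Definition~\ref{def:awol} over the experts in $f$. Summation by parts then bounds the expected weighted sum by $w_{i,1}R$.

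Now define a potential $\Phi_i$. Before $f_i$ is chosen, let $\Phi_i=w_{i,1}R$. Afterwards, let $\Phi_i$ be the current $X_i$ plus the supremum of its expected future increase. The supremum is over strategies for continuing the interaction with copy $i$ alone, conditionally on that copy's history of instances, predictions and labels. By the first paragraph, choosing $f_i$ cannot increase $\Phi_i$. From then on $|\Phi_i|\le S_i$. Also $\Phi_i\ge X_i$, since one may continue with $q=0$.

The copies use independent randomness and communicate only through their inputs and outputs. Hence, given the whole interaction so far, the law of the next prediction of copy $i$ depends only on its own history and its next instance. By the definition of the supremum, a step of copy $i$ does not increase $\Phi_i$ in conditional expectation. It leaves all other potentials unchanged. The factors $1+\eta\Phi_i$ are positive, so their product is a supermartingale, and
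\[
\E\prod_i(1+\eta X_i)\le\prod_i(1+\eta w_{i,1}R).
\]
Finish with $1+a\ge e^{a-a^2}$ for $|a|\le1/2$ on the left, and $1+a\le e^a$ on the right.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

Algorithm~\ref{alg} starts $dn$ copies and keeps at most $n$ alive. Since $L=O(\ln n)$, Proposition~\ref{prop:upper} gives the claimed regret. The algorithm uses no information about $\cH$ other than $d$. The weights $\omega_a$ with $a\le b-n+1$ multiply the same vote and can be merged. A round thus takes $O(n)$ arithmetic operations, and one prediction and one update for each live copy. \qed

\section{Lower Bounds via Fingerprinting}\label{sec:lower}

A \emph{black-box booster} knows $\X,\gamma,T,R$ and $d$, but not $\cH$ or the code of $\W$. It may start copies at any time. It may evaluate any copy on any instance revealed so far, as often as it likes; for our weak learners, evaluation does not change the state. Between rounds it may \emph{update} copies with instances of completed rounds and labels of its choice. Each copy must receive rounds in chronological order, each at most once. This covers Algorithm~\ref{alg}, the algorithm of \cite{BCHM}, and boosters that replay the history to fresh copies.

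Subsection~\ref{sec:construction} gives the construction. Subsections~\ref{sec:copies} and~\ref{sec:additive} derive the two terms of the lower bound. Throughout, we assume the hypotheses of Theorem~\ref{thm:lower}, with $C$ sufficiently large.

\subsection{A Weak Learner That Tests Itself}\label{sec:construction}

The instances will record the booster's past behavior. Each copy checks whether this record is correlated with its own noise, and if so it stops being informative. The class is arranged so that a fixed expert is unlikely to benefit from this.

We use one result of \cite{BPS}. For a class of Littlestone dimension at most $d$, there is a deterministic learner $\cL$ with predictions in $[-1,1]$ whose regret is $O(\sqrt{dT\ln T})$ on every sequence of length at most $T$.

\paragraph{The Class.}
Let $m=d+1$, let $\ell\ge1$ be an integer with $m\ell\le T$, and let $\eps\in(0,1]$. The first $m\ell$ rounds form $m$ \emph{epochs} of length $\ell$. Fix numbers $v_t\in[0,\eps]$ and $g_t\in\{0,1\}$ for $t\le T$, with $v_t=g_t=0$ for $t>m\ell$.

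Let $\X$ be the set of binary strings of length less than $T$. Write $t(x)=|x|+1$, and let $\lfloor x\rfloor$ be the longest prefix of $x$ whose length is a multiple of $\ell$. The class consists of the functions
\[
h_\sigma(x)=1-2g_{t(x)}\,\one\bigl[\lfloor x\rfloor\text{ is a prefix of }\sigma\bigr],\qquad\sigma\in\{0,1\}^T .
\]
To bound its dimension, keep a known prefix of $\sigma$, initially empty. Predict $-1$ exactly when $g_{t(x)}=1$ and $\lfloor x\rfloor$ is a prefix of the known prefix. Each mistake reveals a longer prefix, of length in $\{\ell,2\ell,\dots,d\ell\}$. Hence $\Ldim(\cH)\le d$.

\paragraph{The Weak Learner.}
Each copy has a private \emph{table} of independent signs $Z_1,\dots,Z_T$ with means $\mu_t=\gamma(1-2v_t)$. Put
\[
\psi_t=-\frac{Z_t}{1+Z_t\mu_t}.
\]
Then $\E\psi_t=0$ and $|\psi_t|\le2$. A binary string $x$ \emph{exposes} the table if some interval $I\subseteq\{1,\dots,|x|\}$ has
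\[
\sum_{t\in I}x(t)\psi_t>5\sqrt{|I|\ln T}.
\]
Extensions of an exposing string are exposing. By Hoeffding's inequality, a fixed string of length at most $T$ exposes the table with probability at most $T^2\cdot T^{-25/8}\le1/T$.

Let $(x^j,y^j)$ be the $j$-th update of the copy, and write $v^j=v_{t(x^j)}$ and $g^j=g_{t(x^j)}$. The copy runs exponential weights over the $T+1$ sequences $j\mapsto\one[j\le k_0]$, with loss $y^jv^j$ times the prediction. This gives numbers $\theta_j\in[0,1]$, each determined by the earlier updates, with
\begin{equation}\label{eq:theta}
\sum_{j\le k}y^jv^j\bigl(\theta_j-\one[j\le k_0]\bigr)\le\sqrt{2T\ln(T+1)}\qquad\text{for all }k,k_0\le T.
\end{equation}

Suppose the copy has received $k-1$ updates and is evaluated on $x$. We define two variants.
\begin{itemize}
\item The \emph{patient} learner withholds if $\lfloor x\rfloor$ exposes its table.
\item The \emph{impatient} learner withholds if $k\le\ell$ or if $x$ exposes its table.
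\end{itemize}
A copy that withholds outputs a fresh sign of mean $\gamma$. Otherwise it outputs $Z_{t(x)}$ with probability $\theta_k$, and a fresh sign of mean $\gamma$ with the remaining probability.

Finally, the copy \emph{falls back} after update $k$ if $k\ge2$ and $x^{k-1}$ is not a proper prefix of $x^k$, or if
\begin{equation}\label{eq:fallback}
\sum_{j\le k}y^j(v^j-g^j)>2\sqrt{T\ln T}.
\end{equation}
It then starts $\cL$, and from then on outputs fresh signs of mean $\gamma\cL(x)$.

\begin{lemma}\label{lem:valid}
For every choice of $(v_t,g_t)$, both variants are $(\gamma,T)$-AWOLs for $\cH$. The additive regret is at most $C_0\sqrt{dT\ln T}$ for the patient learner, and at most $C_0\sqrt{dT\ln T}+4\gamma\ell$ for the impatient one. Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix $\sigma$ and an adaptive adversary. We bound $\E\sum_jy^j(\gamma h_\sigma(x^j)-\W(x^j))$. Rounds after the fallback contribute $O(\gamma\sqrt{dT\ln T})$. Before it, at most one round violates the prefix condition, and that round contributes at most $2$.

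In the remaining rounds the instances form a chain of proper extensions. The entry $Z_{t(x^j)}$ has therefore not been read before round $j$, and the exposure test of round $j$ does not read it. So the prediction has conditional mean $\gamma(1-2\theta_j'v^j)$, where $\theta'_j=0$ if the copy withholds and $\theta_j'=\theta_j$ otherwise. Along the chain, the indices for which $\lfloor x^j\rfloor$ is a prefix of $\sigma$ form an initial segment $j\le k_0$. These rounds thus contribute the expectation of
\[
2\gamma\sum_jy^jv^j\bigl(\theta_j'-\one[j\le k_0]\bigr)+2\gamma\sum_{j\le k_0}y^j(v^j-g^j).
\]
By \eqref{eq:fallback}, the second sum is at most $2\sqrt{T\ln T}+1$.

The indices at which the exposure test finds nothing also form an initial segment $j\le k_1$. Their part of the first sum is bounded by \eqref{eq:theta}, with an extra $\ell$ for the first $\ell$ updates of the impatient learner. The rest of the first sum is at most the number of indices in $(k_1,k_0]$.

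Suppose that $\sigma$ does not expose the table. For the patient learner, $(k_1,k_0]$ is then empty. For the impatient learner, its instances all lie in one epoch. Indeed, if $j<j'$ in this range lay in different epochs, the exposing string $x^j$ would be a prefix of $\lfloor x^{j'}\rfloor$, and hence of $\sigma$. So there are at most $\ell$ such indices. The event that $\sigma$ exposes the table has probability at most $1/T$, and adds at most $2\gamma$ to the expectation.
\end{proof}

\paragraph{The Adversary.}
Give the rounds $t\le m\ell$ independent types, each with probability $1/3$:
\begin{center}
\begin{tabular}{lll}
\emph{low}: & $v_t=0$, & label $+1$;\\
\emph{high}: & $v_t=\eps$, & label $-1$;\\
\emph{probe}: & $v_t$ uniform in $[0,\eps]$, & label $+1$.
\end{tabular}
\end{center}
Then draw independent bits $g_t$ with means $v_t$. Before each round, the adversary declares it \emph{active} or \emph{idle}, by a rule that depends on the past and not on $g$. Rounds after $m\ell$ are idle. An active round has the label of its type, and an idle round has a fresh uniform label. Let $M_t=1$ if round $t$ is an active probe and $\hat y_t=-1$, and let $M_t=0$ otherwise. The instance in round $t$ is
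\[
x_t=(M_1,\dots,M_{t-1}).
\]
The expert indexed by $\sigma=(M_1,\dots,M_T)$ predicts $1-2g_t$ in every round.

We analyze the \emph{ideal run}, in which copies never fall back. Put $r_t=y_t(1-2v_t-\hat y_t)$.

\begin{lemma}\label{lem:ideal}
For some fixed choice of the types and of $(v_t,g_t)$, the booster's regret is at least $\E\sum_{t\text{ active}}r_t-1$, where the expectation refers to the ideal run.
\end{lemma}

\begin{proof}
The ideal run does not depend on $g$. In that run, the expected regret to the predictions $1-2g_t$ is therefore $\E\sum_{t\text{ active}}r_t$.

Chronological updates always satisfy the prefix condition. Given $v$ and the ideal run, the sum in \eqref{eq:fallback} has independent centered terms, each in an interval of length one. It exceeds the threshold with probability at most $T^{-8}$. In both parts of Theorem~\ref{thm:lower}, at most $T^2$ copies are ever updated. So the real and ideal runs coincide except with probability $T^{-5}$, and their expected regrets to $1-2g_t$ differ by at most $4T^{-4}\le1$. Now average over the types and $(v_t,g_t)$.
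\end{proof}

From now on we work in the ideal run. Suppose that at most $Q$ copies use their tables during the first $m\ell$ rounds. An impatient copy does not use its table until it has received $\ell$ updates. We may draw $Q$ tables in advance and hand them out in order of first use. Denote their entries by $Z_{i,t}$ and $\psi_{i,t}$.

Let $A_t$ be the set of tables not exposed by $\lfloor x_t\rfloor$ in the patient case, or by $x_t$ in the impatient case. Set
\[
\Psi_t=\sum_{i\in A_t}\psi_{i,t},\qquad u=\frac1{2\gamma\eps},\qquad\bar r_t=\frac\eps3-4\gamma\eps M_t(\Psi_t-u).
\]
Let $\cF_{t-1}$ contain the interaction before round $t$, together with the types, the values $v$ and all table entries of earlier rounds.

\begin{lemma}[Fingerprinting Identity]\label{lem:identity}
In an active round, $\E[r_t\mid\cF_{t-1}]=\E[\bar r_t\mid\cF_{t-1}]$.
\end{lemma}

\begin{proof}
Condition on $\cF_{t-1}$, which determines $A_t$. The prediction depends on the type of round $t$ and on $v_t$ only through $(Z_{i,t})_{i\in A_t}$. Hence the probability that $\hat y_t=-1$, given the type and $v_t=v$, is a polynomial $\phi(v)$ that does not depend on the type. The derivative in $v$ of $\ln\frac{1+z\gamma(1-2v)}2$ at $z=Z_{i,t}$ is $2\gamma\psi_{i,t}$. Thus
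\[
\phi'(v)=2\gamma\,\E\bigl[\one[\hat y_t=-1]\,\Psi_t\bigm|v_t=v\bigr].
\]
Let $\bar\phi$ be the average of $\phi$ on $[0,\eps]$. Averaging over probe rounds gives
\[
\E M_t=\bar\phi/3,\qquad\phi(\eps)-\phi(0)=6\gamma\eps\,\E[M_t\Psi_t].
\]
Since $r_t=2y_t(\one[\hat y_t=-1]-v_t)$, the three types together give
\[
\E r_t=\frac23\Bigl(\phi(0)+\eps-\phi(\eps)+\bar\phi-\frac\eps2\Bigr)=\frac\eps3+2\E M_t-4\gamma\eps\,\E[M_t\Psi_t]=\E\bar r_t.\qedhere
\]
\end{proof}

\subsection{The Number of Weak Learners}\label{sec:copies}

Against patient learners, a booster that does well in an epoch must expose many tables. These tables are useless in all later epochs.

\begin{proposition}\label{prop:copies}
A booster that starts at most $N$ copies can be forced to have regret $\Omega\bigl(\min\{T,\ T/(\gamma\sqrt{n\ln n})\}\bigr)$.
\end{proposition}

\begin{proof}
Use the patient learner, which has additive regret at most $R$ by Lemma~\ref{lem:valid}. Take
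\[
Q=N,\qquad\ell=\lfloor T/m\rfloor,\qquad s=20N/m,\qquad\eps=\min\Bigl\{1,\frac1{8\gamma\sqrt{s\ln s}}\Bigr\}.
\]
Then $20\le s\le20n$, $u\ge4\sqrt{s\ln s}$, $1/\eps=O(N)$ and $\ell\ge\frac C4N^2\ln T$.

In each epoch, the adversary keeps the rounds active until their sum of $r_t$ is at most $-\eps\ell$. The rest of the epoch is then idle. Fix an epoch. Let $\rho$ be its number of active rounds, and let $G$ and $\bar G$ be the sums of $r_t$ and $\bar r_t$ over them. Since $|r_t|\le2$ and $\eps\ell\ge3$, we always have
\begin{equation}\label{eq:heavy}
G\ge-\eps\ell-2\ge\eps\ell/3-2\eps\ell .
\end{equation}

\emph{Two error terms.}
By Lemma~\ref{lem:identity}, $G-\bar G$ is a sum of at most $\ell$ martingale differences. As $\E[\Psi_t^2\mid\cF_{t-1}]\le4N$, each has $L^2$ norm at most $5+4\eps\sqrt N$. Hence $\E|G-\bar G|\le(5+4\eps\sqrt N)\sqrt\ell$.

For a set $K$ of tables, define
\[
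F_K=\sum_{t\text{ in the epoch}}\Bigl(\sum_{i\in K}\psi_{i,t}-u\Bigr)^+,\qquad F=\max_{|K|\le s}F_K .
\]
Given $v$, the variables $\psi_{i,t}$ are independent and centered. For $|K|\le s$, Hoeffding's inequality gives
\[
\E[F_K\mid v]\le\ell\int_u^\infty e^{-a^2/(8s)}\,da\le\ell\,\frac{4s}u\,e^{-u^2/(8s)}\le\frac{\ell}{s^{3/2}\sqrt{\ln s}}\le\frac\ell{100}.
\]
Changing one table entry changes $F_K$ by at most $4$. By the bounded differences inequality, $F_K$ is sub-Gaussian given $v$, with variance proxy $4N\ell$. Taking the maximum over at most $2^N$ sets yields $\E F\le\ell/100+3N\sqrt\ell$.

Consequently the nonnegative variable
\[
\Delta=|G-\bar G|+2\eps\bigl(5N\sqrt{\ell\ln T}+F\bigr)
\]
satisfies $\E\Delta\le\eps\ell\bigl(\frac1{50}+O(N\sqrt{\ln T/\ell})\bigr)\le\eps\ell/10$.

\emph{Epochs that expose few tables.}
The set $A_t$ is constant during the epoch. Let $K$ consist of those of its tables that are exposed by the string of all marks $M_t$ up to the end of the epoch. Call the epoch \emph{light} if $|K|\le s$. Every table in $A_t\setminus K$ has $\sum_tM_t\psi_{i,t}\le5\sqrt{\ell\ln T}$ over the epoch. In a light epoch, therefore,
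\[
\sum_tM_t(\Psi_t-u)\le5N\sqrt{\ell\ln T}+F,\qquad\text{and so}\qquad G\ge\eps\rho/3-\Delta .
\]
If $\rho<\ell$, then $G\le-\eps\ell$, which forces $\Delta\ge\eps\ell$. Whether or not $\rho=\ell$, a light epoch thus has
\begin{equation}\label{eq:light}
G\ge\eps\ell/3-\tfrac43\Delta .
\end{equation}

The sets $K$ of different epochs are disjoint, so at most $N/s=m/20$ epochs are not light. Use \eqref{eq:heavy} for those and \eqref{eq:light} for the others:
\[
\E\sum_{t\text{ active}}r_t\ge m\eps\ell\Bigl(\frac13-\frac2{15}-\frac1{10}\Bigr)=\frac{m\eps\ell}{10}\ge\frac{\eps T}{20}.
\]
Lemma~\ref{lem:ideal} completes the proof.
\end{proof}

\subsection{The Additive Regret}\label{sec:additive}

An impatient copy withholds as soon as it is exposed, and spends its additive regret on waiting for the epoch to end. This can be repeated in every epoch.

\begin{proposition}\label{prop:additive}
Suppose that $dR/\gamma\ge CN^2\ln T$. A booster that starts at most $N$ copies, or that makes at most $n$ updates per round, can be forced to have regret $\Omega(\min\{T,dR/\gamma\})$.
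\end{proposition}

\begin{proof}
Use the impatient learner with $\eps=1$ and $\ell=\lfloor\min\{T/m,R/(8\gamma)\}\rfloor$. By Lemma~\ref{lem:valid}, its additive regret is at most $R$. Make all of the first $T'=m\ell$ rounds active. We have
\[
T'\ge\tfrac1{16}\min\{T,dR/\gamma\}\ge\tfrac C{16}N^2\ln T .
\]
With $n$ updates per round, at most $nm\le2N$ copies receive $\ell$ updates during these rounds. So for both kinds of booster we may take $Q=2N$.

The rounds $t\le T'$ with $i\in A_t$ form an initial segment. The instance of the last of these rounds does not expose table $i$. Hence
\[
\sum_{t\le T':\,i\in A_t}M_t\psi_{i,t}\le5\sqrt{T'\ln T}+2 .
\]
Sum over $i$ and apply Lemma~\ref{lem:identity}, dropping the nonnegative term $4\gamma uM_t$:
\[
\E\sum_{t\le T'}r_t\ge\frac{T'}3-4N\bigl(5\sqrt{T'\ln T}+2\bigr)\ge\frac{T'}4+1 .
\]
Lemma~\ref{lem:ideal} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
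Part (b) is contained in Proposition~\ref{prop:additive}. For part (a), if $dR/\gamma\ge T/N$, then both propositions apply and we use the larger bound. Otherwise $dR/\gamma<T/N\le T/(\gamma\sqrt{n\ln n})$, and Proposition~\ref{prop:copies} suffices.
\end{proof}

\section{Fixed Ensembles}\label{sec:fixed}

The booster of \cite{BCHM} runs the same $N$ copies in every round and predicts a random sign with mean
\begin{equation}\label{eq:fixed}
\clip\Bigl(\frac1{\gamma N}\sum_{i=1}^N\W_i(x_t)\Bigr).
\end{equation}
This prediction is correlated with every copy, so the adversary can expose all of them at once. One unit of Littlestone dimension is then enough to defeat the whole ensemble.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that the following holds. Let $\gamma\le1/2$, and let $T\ge2$ be even with $T\ge CN^2\ln T$. There are a class of Littlestone dimension one, a $(\gamma,T)$-AWOL for it with additive regret $O(\gamma\sqrt{T\ln T})$, and an adaptive adversary, such that the rule \eqref{eq:fixed} has regret at least $T/4$. This holds whatever labels are passed to the copies, and the sequence of examples is always realizable.
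\end{theorem}

The Appendix gives the proof. For the same class and weak learner, Algorithm~\ref{alg} has regret $\tilde O(\sqrt T+T/(\gamma\sqrt N))$ with $N\ge2$ copies.

\section{Discussion}

The bound \eqref{eq:bchm} for oblivious adversaries depends on the class only through the weak learner's regret. We have shown that regret in hindsight against adaptive adversaries also depends on the Littlestone dimension, and have determined this dependence up to factors logarithmic in $N/d$. We do not know whether those factors are needed.

Our lower bound assumes $T\gtrsim N^3\ln T$. Some such condition is necessary, since $T$ independent ensembles remove the dependence on $d$. It would be interesting to find the optimal regret in the intermediate range, and to extend the lower bound to boosters that train a copy repeatedly on the same example.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:fixed}}

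Let $\X=\{\star\}\cup\{\pm1\}^{T/2}$. For $\sigma\in\{\pm1\}^{T/2}$, let $h_\sigma(x)=-1$ if $x=\sigma$, and $h_\sigma(x)=1$ otherwise. This class of singletons has Littlestone dimension one. Let $\cL$ be the learner of \cite{BPS} for it, as in Subsection~\ref{sec:construction}, and put $\tau=\sqrt{T\ln T}$.

\emph{The weak learner.}
In round $t$, the learner $\W$ outputs a fresh sign of mean $\mu_t$. After round $T/2$ it \emph{abandons} every string $\sigma$ with
\[
\sum_{t\le T/2}\sigma(t)\bigl(\W(x_t)-\mu_t\bigr)>\tau .
\]
If $x_t=\star$, or if $x_t$ has been abandoned, it sets $\mu_t=\gamma$. Otherwise it sets $\mu_t=\gamma\cL(x_t)$ and passes the example to $\cL$.

Against any adaptive adversary, a fixed $\sigma$ is abandoned with probability at most $e^{-\tau^2/T}=1/T$, by the Azuma--Hoeffding inequality. If $\sigma$ is not abandoned, then $\mu_t=\gamma h_\sigma(x_t)$ in every round that is not passed to $\cL$. In that case
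\[
\sum_ty_t\bigl(\gamma h_\sigma(x_t)-\mu_t\bigr)\le O(\gamma\sqrt{T\ln T}).
\]
This sum never exceeds $2\gamma T$, so Definition~\ref{def:awol} holds with the claimed additive regret.

\emph{The adversary.}
In the first half, present $(\star,+1)$. In the second half, present $(\sigma^*,-1)$, where $\sigma^*=(\hat y_1,\dots,\hat y_{T/2})$. The expert $h_{\sigma^*}$ makes no mistakes.

In the first half, all weak predictions are independent with mean $\gamma$. Let $\bar W$ be their average in one round, and let $Y=(\gamma-\bar W)^+\le3/2$. Then $1-\clip(\bar W/\gamma)=\min\{Y/\gamma,2\}\ge Y$. By symmetry among the copies,
\begin{align*}
\kappa:=\E\bigl[\hat y_t(\W_i(x_t)-\gamma)\bigr]
&=\E\bigl[(1-\clip(\bar W/\gamma))(\gamma-\bar W)\bigr]\\
&\ge\E Y^2\ \ge\ \tfrac14\bigl(\E|\bar W-\gamma|\bigr)^2 .
\end{align*}
The variable $S=\bar W-\gamma$ has $\E S^2\ge3/(4N)$ and $\E S^4=O(1/N^2)$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}$. Hence $\kappa=\Omega(1/N)$, and $T\kappa/2\ge3\tau$ when $C$ is large.

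For each copy, the terms $\hat y_t(\W_i(x_t)-\gamma)$ with $t\le T/2$ are independent and lie in $[-3/2,3/2]$. By Hoeffding's inequality, the copy abandons $\sigma^*$ with probability at least $1-1/T$. So all copies abandon it with probability at least $1-N/T\ge1/2$.

On this event, the weak predictions in the second half are again independent with mean $\gamma$. The function \eqref{eq:fixed} is odd and nondecreasing, so $\hat y_t$ has nonnegative mean, while the label is $-1$. Each of these $T/2$ rounds adds at least $1$ to the conditional expected regret. No round adds a negative amount, because $h_{\sigma^*}$ is always correct. The regret is therefore at least $T/4$. \qed

\end{document}
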